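\documentclass[11pt]{article}

\usepackage{amssymb,amsmath}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{definition}{\sc Definition}
\newtheorem{rem}{\sc Remark}
\newenvironment{proof}{\par \sc Proof.\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\Diamond$\end{rem}}
\newcommand{\ld}[1]{\mathrm{depth}_{#1}}

\begin{document}

\title{On the Drop in Logical Depth Between Consecutive Significance Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logical depth of a string at significance $b$ is the least time in which
a $b$-incompressible program prints it. Antunes, Souto, and Vit\'anyi stated
that there are strings of consecutive lengths whose depth at suitable levels
has no computable upper bound, while their depth one level higher is
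computable. We give a short proof, based only on the Kraft inequality and its
converse, in which the strings are $0,00,000,\ldots$\,. For every reference
machine the proof makes the second depth computably bounded. It makes this
depth computable if the reference machine has a stopwatch, a feature that can
be added to any reference machine at constant cost. Separately we show that
some condition on the machine is necessary for computability, and that on no
machine can the first depth eventually dominate all computable functions
while the second is computably bounded.
\end{abstract}

\section{Introduction}

A fast program for a string is often a redundant one. Logical depth records
this tradeoff: we allow $b$ bits of redundancy and ask for the fastest program
that remains. How much time can one more bit of redundancy save?

The main theorem of Antunes, Souto, and Vit\'anyi, \cite{ASV13} Theorem 3,
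answers as follows. There are strings $x_1,x_2,\ldots$ with
$|x_{j+1}|=|x_j|+1$, and integers $b_1,b_2,\ldots$, such that of the functions
\begin{equation}\label{eq.fg}
f(j)=\ld{b_j}(x_j), \qquad g(j)=\ld{b_j+1}(x_j),
\end{equation}
the first rises faster than any computable function and the second is
computable. As in the proof of Lemma 1 of that paper, rising faster than any
computable function means having no computable upper bound.

\subsection{Related Work}

Logical depth is due to Bennett \cite{Be88}; see also \cite{LiVi} Section 7.7.
The argument in \cite{ASV13} treats the two ends of the range of significance
levels. At one end it uses G\'acs's theorem on the complexity of complexity
\cite{Ga74}, and at the other a print program. It does not produce the levels
$b_j$. The earlier version \cite{ASTV13} proposes to take a level between the
two ends at which incomputable turns into computable. That step is valid for a
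fixed finite list of functions, but the number of levels there grows with the
length of the string.

The journal version \cite{ASV17} claims less: the largest difference
$\ld{b}(x)-\ld{b+1}(x)$ over $|x|=n$ and $0\le b\le n$ has no computable upper
bound. Its proof treated incompressible programs as if they were shortest
programs. This led to a corrigendum \cite{Vi19a} and to a repair by way of
reversible Turing machines \cite{Vi19b}. We know of no earlier complete proof
of the statement about $f$ and $g$. Related instability results, for
sophistication, are in \cite{ABST17}.

Several ingredients below are old. That the programs in a computable set of
small weight are compressible is the idea behind \cite{Be88} Lemma 3 and
\cite{ASV13} Theorem 1. Our Lemma~\ref{lem.sparse} uses it much as Solovay did
to show that one cannot effectively find infinitely many places where a
computable upper bound on $K$ is sharp; see \cite{Ga21} Exercise 15. Making a
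program report its own running time goes back to Solovay (see \cite{BD09}) and
to Chaitin (see \cite{CS08}), and Calude and Stay \cite{CS08} build a counting
instruction into their universal machine. The last step of our main proof is
the one proposed in \cite{ASTV13}. What we add is a descent argument that
first cuts the number of levels down to a constant.

\subsection{Results}

We take $x_n=0^n$. For every reference machine we find levels $b_n$ for which
$f$ is finite and not computably bounded, while $g$ is computably bounded. If
the machine has a stopwatch (Definition~\ref{def.watch}), then $g$ is
computable (Theorem~\ref{theo.main}). The paper \cite{ASV13} leaves open which
reference machine is fixed, and every such machine can be given a stopwatch
(Lemma~\ref{lem.watch}). With that choice we obtain its theorem as stated. Its
two corollaries follow for every reference machine, with a smaller Busy Beaver
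bound (Corollary~\ref{cor.bb}).

The idea is this. A program with running time $n$ can be turned into a fast
program for $0^n$ with about the same redundancy. Suppose that removing a bit
of redundancy from such a program always cost only a computable amount of
time. The improved program has a running time too, so we can repeat. After
computably long we would reach an almost incompressible program. But the
running times of those programs are too sparse for that.

The two qualifications above are forced. For no reference machine can $f$
eventually dominate every computable function while $g$ is computably bounded
(Theorem~\ref{theo.io}). For some reference machine, a finite $f$ is computably
bounded whenever $g$ is computable (Theorem~\ref{theo.bad}). Thus the
statement of \cite{ASV13} is false if it is read as a claim about all
reference machines.

Sections~\ref{sect.prel} and \ref{sect.depth} give the definitions and the
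stopwatch. Section~\ref{sect.main} proves the main theorem.
Section~\ref{sect.limits} proves the two negative results and is not needed
for the main theorem. The comparison of two definitions of depth in
\cite{ASV13} is neither used nor treated here.

\section{Preliminaries}\label{sect.prel}

Strings are finite and binary, $|x|$ is the length of $x$, and $0^n$ is the
string of $n$ zeros. For a function $F$ on the positive integers, $F^m$ is its
$m$-fold iterate.

\subsection{Computability}

Computable functions are total unless we call them partial. A function $F$ is
{\em computably bounded} if $F\le H$ everywhere for some computable $H$, which
we may take to be nondecreasing. If $F$ has finite values and is not
computably bounded, then it exceeds each computable function infinitely often.
In particular it is incomputable.

\subsection{Kolmogorov Complexity}

A {\em prefix machine} is a Turing machine with a one-way input tape, work
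tapes, and a one-way output tape. A step acts on all tapes at once; it reads
at most one input bit and writes at most one output bit. If the machine halts,
then the input read so far is a {\em program}. The programs of a machine form
a prefix-free set.

As in \cite{ASV13}, a {\em reference machine} is a prefix machine $U$ that
simulates all prefix machines efficiently: for each prefix machine $M$ there
is a string $r$ such that $U(rq)=M(q)$ for all programs $q$ of $M$, and $d$
steps of $M$ take $O(d\log d)$ steps of $U$. We write $t(p)$ for the running
time of the program $p$ on $U$. Then $|p|\le t(p)$ and $|U(p)|\le t(p)$, and
from $d$ we can compute the finite list of all programs with $t(p)\le d$.

The {\em prefix complexity} of $x$ is $K(x)=\min\{|p|:U(p)=x\}$. A subscript
on $K$ or $t$ names the machine when there is more than one. By composing
machines we have
\begin{equation}\label{eq.K}
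K(\phi(y))\le K(y)+O(1)
\end{equation}
on the domain of each partial computable $\phi$, with a constant that depends
on $\phi$ but not on $y$.

The {\em weight} of a set $P$ of programs is $w(P)=\sum_{p\in P}2^{-|p|}$. The
Kraft inequality says that $w(P)\le1$. Its converse says that from finitely
many nonnegative integers $l_i$ with $\sum_i2^{-l_i}\le1$ we can compute a
prefix-free code with word lengths $l_i$. See \cite{LiVi} for these facts.

\section{Logical Depth and the Reference Machine}\label{sect.depth}

\begin{definition}\label{def.depth}
\rm
The {\em redundancy} of a program $p$ is $\delta(p)=|p|-K(p)$, and $p$ is
{\em $b$-incompressible} if $\delta(p)\le b$. The {\em logical depth} of $x$
at significance level $b$ is
\[
\ld{b}(x)=\min\{t(p): U(p)=x,\ \delta(p)\le b\},
\]
where the minimum of the empty set is $\infty$.
\end{definition}

This is version 2 of \cite{ASV13}, the one used in its main theorem. It is
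nonincreasing in $b$. A shortest program $p$ for $x$ has
$|p|=K(x)\le K(p)+O(1)$ by \eqref{eq.K}. We can therefore fix a constant
$a\ge1$ such that all shortest programs are $a$-incompressible. Depth is
finite at all levels $b\ge a$.

Let $\tau(n)$ be the least running time of any program for $0^n$. The function
$\tau$ is computable. Since $\delta(p)\le t(p)$ for every program $p$,
\begin{equation}\label{eq.tau}
\ld{b}(0^n)\ge\tau(n)\ge n \ \mbox{ for all } b,\qquad
\ld{b}(0^n)=\tau(n)\ \mbox{ for } b\ge\tau(n).
\end{equation}

\begin{definition}\label{def.watch}
\rm
A reference machine {\em has a stopwatch} if for every program $p$ some
program of redundancy at most $\delta(p)$ prints $0^{t(p)}$ in $t(p)$ steps.
\end{definition}

\begin{lemma}\label{lem.watch}
For every reference machine $V$ there is a reference machine $U$ that has a
stopwatch and runs the programs of $V$ with a constant number of extra bits
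and steps.
\end{lemma}
\begin{proof}
The machine $U$ spends exactly $k+1$ steps on a header, which is $0^k1$ or
$1$, and then runs $V$ step for step on the remaining input. With header
$0^k1$ it prints what $V$ prints, so $U$ is a reference machine. With header
$1$ it instead prints a $0$ at every step, starting with the first. Thus for
each program $q$ of $V$ the programs $0^k1q$ and $1q$ take the same time $n$,
and $U(1q)=0^n$.

It remains to compare their redundancies. A string $y$ that contains a $1$ is
printed only under the header $0^k1$, so $K_U(y)=K_V(y)+k+1$. Also
$K_V(0^ky)\le K_V(y)+O(\log k)$ uniformly in $y$. Hence
\[
\delta(0^k1q)-\delta(1q)=k-K_V(0^k1q)+K_V(1q)\ge k-O(\log k),
\]
which is nonnegative for all $q$ if the constant $k$ is large enough.
\end{proof}

\section{The Drop in Logical Depth}\label{sect.main}

The first lemma says that the running times of $a$-incompressible programs are
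sparse. The second says that a running time, written in unary, is shallow.
Both hold for every reference machine.

\begin{lemma}\label{lem.sparse}
There is no computable $G$ such that every interval $[n,G(n)]$ contains the
running time of an $a$-incompressible program.
\end{lemma}
\begin{proof}
Suppose there is. Put $n_1=1$ and $n_{i+1}=G(n_i)+1$, and let $P_i$ be the set
of programs with running time in $[n_i,G(n_i)]$. These sets are disjoint, so
their weights sum to at most 1. Given $k$, we can therefore compute the first
$P_i$ of weight at most $4^{-k}$, and then a prefix-free code for it in which
$p$ has a code word of length $|p|-2k$. A prefix machine recovers $p$ from
$1^k0$ followed by this code word. So $K(p)\le|p|-k+O(1)$ for all $p\in P_i$,
with a constant independent of $k$. For large $k$ no program in $P_i$ is
$a$-incompressible, a contradiction.
\end{proof}

\begin{lemma}\label{lem.clock}
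There are an integer $c\ge0$ and a computable $T\ge\tau$ such that, whenever
$n$ is the running time of a $b$-incompressible program,
\[
\ld{b+c}(0^n)\le T(n).
\]
If $U$ has a stopwatch, we can take $c=0$ and $T=\tau$.
\end{lemma}
\begin{proof}
Let $r$ be the prefix for the machine that runs $U$ and prints a $0$ at each
step in place of the output of $U$. Then $U(rp)=0^{t(p)}$. By \eqref{eq.K} we
have $K(p)\le K(rp)+O(1)$, so $\delta(rp)\le\delta(p)+c$ for a constant $c$.
Let $T(n)$ be the maximum of $\tau(n)$ and the finitely many $t(rp)$ with
$t(p)=n$. The last claim follows from Definition~\ref{def.watch} and
$n\le\tau(n)$.
\end{proof}

\begin{theorem}\label{theo.main}
For every reference machine there are positive integers $b_1,b_2,\ldots$ such
that $f(n)=\ld{b_n}(0^n)$ is finite and not computably bounded, while
$g(n)=\ld{b_n+1}(0^n)$ is computably bounded. If the machine has a stopwatch,
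then the $b_n$ can be chosen so that moreover $g$ is the computable function
$\tau$.
\end{theorem}
\begin{proof}
Take $c$ and $T$ from Lemma~\ref{lem.clock}, and define
\[
e(n)=\min\{b\ge a:\ld{b+c+1}(0^n)\le T(n)\},\qquad F(n)=\ld{e(n)}(0^n).
\]
By \eqref{eq.tau} and the choice of $a$ we have $e(n)\le a+\tau(n)$ and
$n\le F(n)<\infty$. The number $F(n)$ is the running time of an
$e(n)$-incompressible program. So Lemma~\ref{lem.clock} gives
$\ld{e(n)+c}(0^{F(n)})\le T(F(n))$, and therefore
\[
e(F(n))\le\max\{a,\ e(n)-1\}.
\]
Starting from $n$, after $\tau(n)$ applications of $F$ the value of $e$ has
come down to $a$. Hence $F^{\tau(n)+1}(n)$, which is at least $n$, is the
running time of an $a$-incompressible program. If $F\le H$ with $H$ computable
and nondecreasing, then $G(n)=H^{\tau(n)+1}(n)$ contradicts
Lemma~\ref{lem.sparse}. So $F$ is not computably bounded.

Now consider the $c+2$ functions $F_i(n)=\ld{e(n)+i}(0^n)$ with
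$0\le i\le c+1$. The first is $F$ and the last is at most $T$. So for some
$i\le c$ the function $F_{i+1}$ is computably bounded and $F_i$ is not. Put
$b_n=e(n)+i$. With a stopwatch we have $c=i=0$, and then
$\tau\le g\le T=\tau$.
\end{proof}

\begin{definition}
\rm
The {\em Busy Beaver function} $BB(m)$ is the largest running time of a
program of length at most $m$.
\end{definition}

\begin{corollary}\label{cor.bb}
For any reference machine let $f,g$ be as in the proof of
Theorem~\ref{theo.main}, let $h=f-g$, and let $s^*(n)$ be the least running
time of a shortest program for $0^n$. Then
\[
h(n)\le f(n)\le\ld{a}(0^n)\le s^*(n)\le BB(2\log n+O(1)),
\]
and none of these functions is computably bounded.
\end{corollary}
\begin{proof}
We have $b_n\ge a$, and the shortest programs for $0^n$ are $a$-incompressible
and have length at most $2\log n+O(1)$. This gives the inequalities. A
computable bound on $h$ would give one on $f=h+g$.
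\end{proof}

\begin{remark}
Lemma~\ref{lem.clock} stays true if $T$ is replaced by a larger computable
function. Let $T(n)$ also cover the running time of the program of $O(\log n)$
bits that prints $0^n$ from the binary notation of $n$. Then the first claim
of Theorem~\ref{theo.main} holds with $b_n=O(\log n)$. In particular
$b_n\le n$ for large $n$. So the growth claim of \cite{ASV17,Vi19b} follows
for every reference machine, without reversible computation.
\end{remark}

\section{Limits of the Theorem}\label{sect.limits}

In this section $x_1,x_2,\ldots$ are arbitrary strings with
$|x_{j+1}|=|x_j|+1$, the $b_j$ are arbitrary integers, and $f,g$ are given by
\eqref{eq.fg}. We use the code of Lemma~\ref{lem.sparse} once more.

\begin{lemma}\label{lem.recode}
Let $k\mapsto R_k$ be a partial computable map whose values are finite lists
of programs with $w(R_k)\le4^{-k}$. There is a partial computable $B$ with the
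same domain such that the following holds for all large $k$ in the domain. For
every $p\in R_k$ there is a program $p'$ with $U(p')=U(p)$,
$\delta(p')<\delta(p)$, and $t(p')\le B(k)$.
\end{lemma}
\begin{proof}
Compute a prefix-free code for $R_k$ in which $p$ has a code word $u$ of
length $|p|-2k$. Let $r$ be the prefix for the machine that reads $1^k0u$,
recovers $p$, and runs $U$ on $p$. Put $p'=r1^k0u$. Then $|p'|=|p|-k+O(1)$,
and $K(p)\le K(p')+O(1)$ by \eqref{eq.K}. So
$\delta(p')\le\delta(p)-k+O(1)$. Let $B(k)$ be the largest $t(p')$ with
$p\in R_k$, or 0 if $R_k$ is empty.
\end{proof}

\begin{theorem}\label{theo.io}
For every reference machine, if $g$ is computably bounded then there is a
computable $H$ with $f(j)\le H(j)$ for infinitely many $j$.
\end{theorem}
\begin{proof}
Let $G\ge g$ be computable. Let $P_j$ be the set of programs that print a
string of length $|x_1|+j-1$ within $G(j)$ steps. These sets are disjoint, so
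from $k$ we can compute the least $j_k\ge k$ with $w(P_{j_k})\le4^{-k}$. Apply
Lemma~\ref{lem.recode} to $R_k=P_{j_k}$. This set contains a
$(b_{j_k}+1)$-incompressible program for $x_{j_k}$, so $f(j_k)\le B(k)$ for
large $k$. Take $H(j)=\max_{k\le j}B(k)$.
\end{proof}

The next construction tailors a machine so as to control exact complexities,
in the spirit of \cite{MP02}. Its marking procedure is modeled on Friedberg's
splitting argument \cite{Fr58}. We use Kleene's recursion theorem in this
form: for every computable transformation of indices of computably enumerable
(c.e.) sets, some index and its image name the same set.

\begin{theorem}\label{theo.bad}
There is a reference machine with the following property. Whatever the $x_j$
and $b_j$, if $g$ is computable then there is a computable $H$ with
$f(j)\le H(j)$ for all but finitely many $j$.
\end{theorem}
\begin{proof}
(The machine) Let $V$ be a reference machine, and put $\sigma_0=00$,
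$\sigma_1=01$, $\sigma_2=10$. By \eqref{eq.K} we can fix $\ell\ge2$ with
$K_V(\sigma_iy)+\ell>K_V(y)+2$ for all $i$ and $y$. From an index of a c.e.\
set $A$ of strings, construct a prefix machine $W$ with
\[
W(1^\ell q)=V(q),\qquad
W(\sigma_iq)=\sigma_iV(q)\ \mbox{ if $i=0$ or $\sigma_iV(q)\in A$},
\]
and with no other programs. In the first case $W$ runs $V$ step for step.
Let $U(\sigma_ip)=W(p)$ for $i=0,1,2$, again with no other programs, and
insert idle steps so that this takes exactly $3(t_W(p)+1)+i$ steps. Then $U$
is a reference machine and $K_U=K_W+2$.

By the choice of $\ell$, the complexity $K_W(\sigma_ip)$ equals $K_V(p)+2$ if
$i=0$ or $\sigma_ip\in A$, and is larger otherwise. So for $i=1,2$ the
redundancies on $U$ satisfy
\begin{equation}\label{eq.twins}
\delta(\sigma_ip)=\delta(\sigma_0p)\ \mbox{ if }\sigma_ip\in A,\qquad
\delta(\sigma_ip)<\delta(\sigma_0p)\ \mbox{ if }\sigma_ip\notin A.
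\end{equation}

(The set $A$) Let $P_s$ be the set of programs of $U$ with running time $3s$,
$3s+1$, or $3s+2$. By the Kraft inequality $w(P_s)\to0$. Effectively number
all pairs $(E,i)$, where $E$ is a c.e.\ set of nonnegative integers and
$i\in\{1,2\}$. The $k$th pair has the following task. It enumerates $E$ until
it meets an $s$ that is still unmarked and has $w(P_s)\le4^{-k}$. It then
marks $s$ with $i$, sets $R_k=P_s$, and stops. We dovetail the tasks, letting
them act one at a time, so that no $s$ is marked twice.

Let $A'$ be the set of programs of $U$ whose running time is $3s+i$ for some
$s$ marked with $i$. An index of the c.e.\ set $A'$ is computable from the
index of $A$. By the recursion theorem we can choose the latter so that
$A'=A$. This fixes $U$. Take $B$ from Lemma~\ref{lem.recode} for the sets
$R_k$.

(The bound) Let $g$ be computable, and write $g(j)=3s_j+i_j$ with
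$i_j\in\{0,1,2\}$. The depth $g(j)$ is attained by a
$(b_j+1)$-incompressible program $\sigma_{i_j}p_j\in P_{s_j}$ for $x_j$. We
have $s_j\to\infty$ because $g(j)\ge|x_j|$. Since $i_j$ is computable, it
suffices to bound $f(j)$ separately for each value of $i_j$.

Suppose $i_j=0$. One of $\sigma_1p_j$ and $\sigma_2p_j$ is outside $A$, and by
\eqref{eq.twins} it is $b_j$-incompressible. So $f(j)\le g(j)+2$.

Now fix $i\in\{1,2\}$ and consider the $j$ with $i_j=i$. For none of them is
$s_j$ marked with $i$. Otherwise, by \eqref{eq.twins}, the program
$\sigma_0p_j$ would be $(b_j+1)$-incompressible and take fewer than $g(j)$
steps. So a task for the pair $(\{s_j:i_j=i\},i)$ never marks anything. Since
$w(P_{s_j})\to0$, for all but finitely many of these $j$ the number $s_j$ is
marked by some other task, say the $k_j$th. We can find $k_j$ from $j$ by
running the tasks. Each task marks at most once and $s_j\to\infty$, so $k_j$
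takes each value only finitely often. By Lemma~\ref{lem.recode} we get
$f(j)\le B(k_j)$ for all but finitely many of these $j$.
\end{proof}

\section{Conclusion}

On every reference machine, one more bit of significance can take the depth of
the strings $0^n$ from having no computable bound to having one. The reason is
that running times are shallow in unary, while the running times of almost
incompressible programs are sparse. On a machine with a stopwatch the smaller
depth is the least time needed to print $0^n$, and so it is computable. On
other machines exact computability can fail. On every machine, if the smaller
depth is computably bounded, then the larger one returns below some computable
bound infinitely often.

\end{document}
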